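# Which Latent Concepts Can a Single Comparison Identify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeing the same object under two conditions shows what has changed, but it seems unable to separate things that change together. Accordingly, the theory of Zheng, Xie and Zhang (2025) uses a sparsity penalty and at least $\log_2 n$ class variables to identify $n$ concepts. We show that two classes suffice for every $n$, without sparsity, and we determine exactly which concepts can be exceptions. As in their proofs, a comparison changes the class of a sample and keeps its noise. We assign each concept an *order*, the local dimension spanned by its log-likelihood ratio under repeated class changes. A concept is identified, whatever the mixing function and the other independent concepts, if and only if its order is infinite. This is the generic case. Among $n\ge3$ concepts, order at least $n+2$ guarantees identification, while every concept of order at most $n-1$ is unidentifiable in some model. When all concepts are analytic and class-dependent, failure requires two of them to share an eigenvalue. Gaussian concepts are all identified exactly when their variance ratios are distinct.

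## 1 Introduction

Comparison is one of the ways in which children form concepts (Gentner & Namy, 1999). Consider a child who sees the same trees in summer and in autumn. The colour of the leaves, their number and the size of the fruit all change at once. No season changes just one of them, so it is unclear why the child should arrive at these three concepts rather than at three mixtures of them.

In machine learning, the usual remedy is more comparisons. Independent latent variables cannot be recovered from one nonlinearly mixed distribution (Hyvärinen & Pajunen, 1999), and the standard guarantee for $n$ of them uses $2n+1$ classes (Hyvärinen et al., 2019). Fewer are needed if the mixing is restricted, for example to be triangular (Montagna & Locatello, 2026). Another line of work relies on different classes changing different variables (Locatello et al., 2020; Lachapelle et al., 2026). In this line, Zheng et al. (2025) use a pair of classes to separate the concepts unique to each class as a group. To obtain individual concepts they assume *Structural Diversity*, which forces at least $\log_2 n$ class variables.

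Results for paired samples have similar requirements. Brehmer et al. (2022) and Ahuja et al. (2022b) use at least $n$ kinds of change. Cao et al. (2026) reduce this to $\lceil\log_2(n+1)\rceil$, which is optimal in their model, where the changed variables are redrawn. These three works allow dependent variables. For independent variables, Hyvärinen and Morioka (2017) need only one law of pairs, but it must have a joint density, which a deterministic change does not. For deterministic changes, Ahuja et al. (2022a) show that the ambiguities are the conjugacies between admissible mechanisms. They do not determine these conjugacies for nonparametric coordinatewise changes. This leaves a basic question:

*Which concepts can be recovered from one comparison, even if it changes all of them?*

We give an exact answer. The starting point is that a comparison can be composed with itself. The map from summer to autumn can be applied twice, or backwards, and each iterate produces a new class in which the concepts are still independent. The *order* of a concept measures the variety of these virtual classes.

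Specifically, a concept of order at least $n+2$ is always identified (Thm. 1). For $n\ge 3$, every concept of order at most $n-1$ is unidentifiable in some model (Thm. 2). Together these give an exact criterion (Cor. 1), which generic concepts satisfy (Prop. 1). The criterion survives when the other concepts are randomly perturbed or redrawn (Thm. 3).

Furthermore, we treat concepts of finite order, which include the Gaussian and gamma families, by a spectral condition (Thm. 4), and we solve the Gaussian case completely (Prop. 2). We also determine when the class-independent block is identified (Prop. 3), and recover the structure between classes and concepts (Cor. 2).

## 2 Preliminaries

**Data-generating process.** Densities and maps are $C^\infty$ unless stated otherwise. For a class $c\in\{0,1\}$,
$$x=f(z),\qquad z_i=g_i(c,\theta_i),\qquad i=1,\dots,n. \tag{1}$$
Here $f$ is an unknown diffeomorphism from $\mathbb R^n$ onto the observation manifold $\mathcal X$. The scalar noises $\theta_i$ are independent, and $g_i(c,\cdot)$ is increasing. In class $c$, the variable $z_i$ has law $\mu_i^c$ with positive density $p_i^c$. Every conditionally independent family of such densities has this form, by the quantile transform.

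A *concept* is a pair $(p_i^0,p_i^1)$. It is *class-dependent* if $p_i^0\neq p_i^1$, and *analytic* if both densities are real analytic. Concepts on an open interval are included by reparametrization.

**Technical notation.** Changing the class with the noise fixed sends $z_i$ to $\tau_i(z_i)$, where $\tau_i$ is the increasing diffeomorphism that carries $\mu_i^0$ to $\mu_i^1$. Write
$$\tau=\tau_1\times\dots\times\tau_n,\qquad \mu^c=\bigotimes_i\mu_i^c,\qquad r_i=\log(p_i^1/p_i^0).$$
Powers of $\tau$ denote iterates.

**Definition 1 (Order).** The order of concept $i$ is
$$\min_I\ \dim\operatorname{span}\{(r_i\circ\tau_i^k)'|_I:\ k\in\mathbb Z\}\ \in\{0,1,\dots,\infty\},$$
where $I$ ranges over nonempty open intervals.

The order depends only on the concept itself and is unchanged by reparametrization.

**Connective structure.** If classes $1,\dots,u$ are each compared with class $0$, let $M_{ia}=1$ when $p_i^a\ne p_i^0$, and $M_{ia}=0$ otherwise. Structural Diversity asks, for each class-dependent concept, for a nonempty set of classes that touches all the other class-dependent concepts but not this one. No nonzero row of $M$ can then be contained in another. By Sperner's theorem, there are at most $\binom u{\lfloor u/2\rfloor}$ such rows. Until Sec. 3.3 we take $u=1$.

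**Observational equivalence.** A *comparison* is the law of the pair $(f(z),f(\tau z))$ with $z\sim\mu^0$.

**Definition 2 (Equivalence and identification).** Two models of the form (1) on $\mathcal X$ are *equivalent* if they give the same comparison. Mark the second model with hats, and put $h=\hat f^{-1}\circ f$ and $y=h(z)$. Concept $i$ is *matched* if some $y_j$ is a diffeomorphic function of $z_i$ alone. It is *identified* if it is matched in every equivalent model.

We write $\sigma$ for $\hat\tau$. Equivalence says precisely that
$$h_\#\mu^0=\hat\mu^0,\qquad h\circ\tau=\sigma\circ h. \tag{2}$$
All further hypotheses below concern the true model only.

**Discussion on pairing.** Zheng et al. define equivalence through $p(x\mid c)$ alone. Their proofs, however, differentiate $y=h(z)$ in $c$ with the noise fixed, obtaining $D_c\hat g=Dh\,D_cg$. This presupposes that the two models agree on how an individual sample responds to its class. Example 3 shows that the class-conditional laws do not supply this agreement. Definition 2 makes it explicit and requires it for just one pair of classes. In exchange, we take one scalar noise per concept. We also rely on conditional independence, which they assume but do not use to separate class-dependent concepts from one another.

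## 3 Identifiability Theory

With no structural difference between the concepts, what can distinguish them? Sec. 3.1 answers this for one concept among arbitrary others. Sec. 3.2 considers all concepts together, and Sec. 3.3 considers the structure $M$. All proofs are in the appendix.

**Example 1 (Running example).** Take $n$ independent standard logistic concepts, and let the class change add $1$ to each. The concepts have the same distribution, the same change and the same row of $M$.

### 3.1 Learning One Concept from a Single Comparison

Likelihood ratios do not depend on coordinates. Together with (2), this gives
$$\sum_i r_i(\tau_i^kz_i)=\sum_j\hat r_j(\sigma_j^ky_j)\qquad\text{for every }k\in\mathbb Z. \tag{3}$$
One comparison therefore supplies a whole sequence of functions that are additive in both coordinate systems.

**Theorem 1 (Learning by one comparison).** *In a model with $n$ concepts, every concept of order at least $n+2$ is identified.*

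The threshold cannot be lowered by more than two, and the obstruction applies to every concept of low order.

**Theorem 2 (Lower bound).** *Let $n\ge3$. Every concept of order at most $n-1$ belongs to a model with $n$ concepts in which it is not identified. The true and alternative models can be chosen to have the same $g$.*

Because $g$ is the same, no penalty on $\hat g$ or $\hat M$ can choose between the two models.

**Corollary 1 (Exact criterion).** *A concept is identified in every model that contains it if and only if its order is infinite.*

Finite order thus plays the role that Gaussianity plays in linear independent component analysis (Comon, 1994). It is similarly exceptional.

**Proposition 1 (Infinite order is typical).**

1. *For any fixed $p^0$, the order is infinite for a residual set of increasing diffeomorphisms $\tau$, in the topology of $C^\infty$ convergence on compact sets.*
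2. *If $p^0$ is analytic and $\tau(s)=\lambda s+b$ with $\lambda\neq1$, the order is infinite unless $\log p^0$ is a polynomial.*
3. *A logistic or Student $t$ density under a nonzero shift has infinite order.*

> **Insights.** All $n$ concepts of Example 1 are identified, for every mixing function. Independence is essential here, since a shift remains coordinatewise after any linear change of variables. The shape of the density also matters, since Gaussian concepts would remain independent after a rotation.

**Discussion on imperfect pairs.** In practice, only some of the noise may be shared within a pair. Enlarge the model class so that we observe $(f(z),f(z'))$, where the pairs $(z_m,z_m')$ are independent across $m$. They have marginal densities $p_m^0$ and $p_m^1$, and are otherwise coupled arbitrarily.

**Theorem 3 (Learning from imperfect pairs).** *Suppose that in the true model the conditional laws of $z_m'$ given $z_m$, and of $z_m$ given $z_m'$, are weakly continuous in the conditioning value for every $m$. If $z_i'=\tau_i(z_i)$ and concept $i$ has infinite order, then it is identified within the enlarged class.*

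Only the concept of interest has to keep its noise.

*Comparison with previous techniques.* The conjugacy in (2) appears in Ahuja et al. (2022a). The proof of Theorem 1 uses the vanishing of cross-derivatives, as in Hyvärinen et al. (2019). It also intersects supports, as in Lachapelle et al. (2026) and Zheng et al. (2025). Here those supports are produced by iteration and need not be present in $M$. Theorem 2 builds on counterexamples made from measure-preserving maps and flows (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022), using the vector fields of Nambu (1973). Theorem 3 uses Abel's elimination method (see Pereira & Pirio, 2015). Nonresonant attracting fixed points are another known source of rigidity for conjugacies (Kvalheim & Revzen, 2021), but Example 1 has no fixed point.

### 3.2 Learning All Concepts from a Single Comparison

Theorem 2 hides a concept among local copies of itself. We now show that, for analytic class-dependent concepts, some resemblance of this kind is necessary.

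For an analytic concept, let $V_i$ be the span of the functions $r_i\circ\tau_i^k$ modulo constants. By analyticity, $\dim V_i$ is the order. If it is finite, the *spectrum* of the concept is the set of complex eigenvalues of $\varphi\mapsto\varphi\circ\tau_i$ on $V_i$. Otherwise we define the spectrum to be empty.

**Theorem 4 (Learning by spectral separation).** *If all concepts are analytic and class-dependent, and their spectra are pairwise disjoint, then all concepts are identified.*

> **Insights.** Any number of gamma concepts are identified if the class change rescales them by distinct factors other than $1$, although each has order one. The alternative model need not be analytic or belong to any parametric family.

Example 2 shows that neither disjointness nor class dependence can be omitted. For Gaussians we have a complete answer.

**Proposition 2 (Gaussian concepts).** *Suppose every concept is Gaussian in both classes. All concepts are identified if and only if the $n$ ratios of class-1 variance to class-0 variance are distinct.*

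This is the familiar condition for separating *linear* mixtures by two covariance matrices (see Pham & Cardoso, 2001). With pairing, it is also the exact condition under arbitrary nonlinear mixing.

**Identifying class-independent concepts.** Split $z=(z_A,z_B)$ into class-dependent and class-independent concepts, with $n_B$ of the latter.

**Proposition 3 (The class-independent block).** *Suppose every concept in $z_A$ is identified. The remaining coordinates of $y$ are a diffeomorphic function of $z_B$ in every equivalent model if and only if $n_B\le1$ or every smooth $\tau_A$-invariant function of $z_A$ is constant.*

The condition holds if $\tau_A$ is a contraction. For $n_B\geq 2$, it fails if some $\tau_i$ is a shift by $b\ne0$, since $\sin(2\pi z_i/b)$ is then invariant.

*Limitations.* For a fixed $n\ge3$, Theorems 1 and 2 leave the orders $n$ and $n+1$ undecided. Theorem 4 gives a sufficient condition, and we do not classify all models with overlapping spectra. All results concern population laws.

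### 3.3 Learning the Structure Between Classes and Concepts

Now let $u$ be arbitrary, and require equivalent models to agree on each of the $u$ comparisons.

**Corollary 2 (Learning the structure).** *Suppose each class-dependent concept has order at least $n+2$ in at least one comparison. Then all these concepts are identified, and $\hat M$ equals $M$ up to a permutation of rows.*

The rows of $M$ may be equal or nested, and no sparsity penalty is used.

## 4 Worked Examples

The table follows from Proposition 1 and direct computation of $r$. Throughout, $b\ne0$ and $0<\lambda\ne1$.

| Class-0 law | Change $\tau(s)$ | Order | Spectrum |
|---|---|---|---|
| Logistic or Student $t$ | $s+b$ or $\lambda s$ | $\infty$ | empty |
| Gaussian | $s+b$ | 1 | $\{1\}$ |
| Gaussian, zero mean | $\lambda s$ | 1 | $\{\lambda^2\}$ |
| Gaussian, nonzero mean | $\lambda s$ | 2 | $\{\lambda,\lambda^2\}$ |
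| Gamma | $\lambda s$ | 1 | $\{\lambda\}$ |

**Example 2 (A shared eigenvalue).** Let $z_1,z_2$ be independent gamma variables of unit scale, and let $\tau(z)=\lambda z$. Then $y=(z_1+z_2,\ z_1/z_2)$ has independent coordinates (Lukacs, 1955), and the class change acts as $(\lambda y_1,y_2)$. Neither concept is identified. Read in reverse, the example shows that a class-independent concept can prevent the identification of a gamma concept.

**Example 3 (Unpaired classes).** Let the six concepts be the edges of $K_4$, let the four class variables be its vertices, and let $M$ be the incidence matrix. Put
$$g_i(c,\theta_i)=\theta_i\,(1+(Mc)_i)^{-1/2},\qquad c\in[0,1]^4,$$
with standard Gaussian noise. Structural Diversity holds, since the two vertices off an edge touch every other edge. As $\theta$ varies, each column of $D_cg$ spans the coordinate subspace of its support, as Zheng et al. require.

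Let $Q_a=\sum_iM_{ia}z_i^2$. Since $|z|^2=\frac12\sum_aQ_a$, every density $p(z\mid c)$ is a function of $Q_1,\dots,Q_4$. At $z^*=(1,\dots,1)$ their gradients are independent. They are orthogonal to the vector $v$ that gives weights $1,1,-2$ to the edges of the three perfect matchings. Add a linear function whose gradient completes them to a basis of $v^\perp$.

Apply Lemma 3 below to these five functions, with $p=1$, $\Phi=|z|^2$ and $\chi(6)=1$. It gives a compactly supported flow that preserves every class distribution, with velocity at $z^*$ a nonzero multiple of $v$. For a short-time map $H$, each $H_i(z)-z_i$ is nonzero and compactly supported. Hence no entry of $DH$ vanishes identically. Yet $(f,g)$ and $(f\circ H^{-1},g)$ have the same $p(x\mid c)$ for all $c$, and the same sparsity.

## 5 Conclusion

For independent concepts, one comparison with shared noise identifies every concept of infinite order, however many concepts there are and whichever of them change. Every other concept can be hidden by suitable companions. Two classes are the fewest possible, since one distribution does not suffice. The two borderline orders and the sample cost of estimating the iterated class change remain open.

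# Appendices

## A Additional Notation

For a real Laurent polynomial $P(t)=\sum_kP_kt^k$ and a function $\varphi$ of concept $i$, write $P\cdot\varphi=\sum_kP_k\,\varphi\circ\tau_i^k$. For functions of $y_j$, use $\sigma_j$ in place of $\tau_i$.

For one concept, let $\rho_k$ be the log-density of $\tau^k_\#\mu^0$ with respect to $\mu^0$. Pushing forward once gives, for all $k\in\mathbb Z$,
$$\rho_0=0,\qquad \rho_{k+1}=r+\rho_k\circ\tau^{-1},\qquad \int e^{\rho_k}\,d\mu^0=1. \tag{4}$$
The same holds for a whole model, with $R(z)=\sum_ir_i(z_i)$ in place of $r$.

## B Proofs

### B.1 Three lemmas

In Lemmas 1 and 2, an equivalent model is fixed.

**Lemma 1.** *For every $P$, we have $\sum_i(P\cdot r_i)(z_i)=\sum_j(P\cdot\hat r_j)(y_j)$. Any matched pairs $(i,j)$ may be omitted from the two sums.*

*Proof.* By (2), $h$ carries $\mu^c$ to $\hat\mu^c$ for $c=0,1$. The Jacobian cancels in the density ratio, so $\sum_ir_i(z_i)=\sum_j\hat r_j(y_j)$. For the same reason, $r_i(z_i)=\hat r_j(y_j)$ for a matched pair. Replacing $z$ by $\tau^kz$ replaces $y$ by $\sigma^ky$. Now take linear combinations. ∎

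**Lemma 2.** *Concept $i$ is matched in each of the following cases.*

*(a) At every point of a dense set, $dz_i$ is proportional to some $dy_j$.*

*(b) $\varphi(z_i)=\sum_jm_j(y_j)$ for a nonconstant analytic $\varphi$ that has a critical point.*

*(c) All other concepts are matched.*

*Proof.* (a) The closed sets $\{dz_i\wedge dy_j=0\}$, $j=1,\dots,n$, are disjoint and cover $\mathbb R^n$. By connectedness, one of them is $\mathbb R^n$. That $y_j$ depends only on $z_i$, has nonzero derivative and is onto.

(b) Critical points of $\varphi$ are isolated, so some hyperplane $\{z_i=s\}$ is a connected component of the critical set of $z\mapsto\varphi(z_i)$. In the coordinates $y$, that critical set is $\prod_j\{m_j'=0\}$. Its components are products of points and closed intervals. Such a product is an $(n-1)$-manifold without boundary only if one factor is a point and the others are $\mathbb R$. Hence all but one of the $m_j$ are constant, and (a) applies on the set where $\varphi'(z_i)\neq0$.

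(c) Let $y_j$ be the remaining coordinate. Then $\partial y_j/\partial z_i$ never vanishes, so it has a fixed sign. The other coordinates of $y$ determine $z_{-i}$, so $y_j$ is independent of $z_{-i}$. For almost every $z_{-i}$, the map $z_i\mapsto y_j$ is therefore the unique monotone map of that sign from $\mu_i^0$ to $\hat\mu_j^0$. Continuity extends this to every $z_{-i}$. ∎

**Lemma 3.** *Let $p>0$ and $S_1,\dots,S_{n-1}$ be smooth on an open set $B\subseteq\mathbb R^n$. Let $\Phi$ be a linear combination of the $S_l$, and let $\chi$ be smooth with $\chi(\Phi)$ compactly supported in $B$. Define a vector field $X$ by*
$$Xu=\frac{\chi(\Phi)}{p}\det(\nabla u,\nabla S_1,\dots,\nabla S_{n-1}).$$
*Its flow is compactly supported and preserves each $S_l$ and the measure $p\,dz$.*

*Proof.* The field $u\mapsto\det(\nabla u,\nabla S_1,\dots,\nabla S_{n-1})$ annihilates each $S_l$, and hence $\chi(\Phi)$. It is divergence-free because $dS_1\wedge\dots\wedge dS_{n-1}$ is closed. Thus $XS_l=0$ and $\operatorname{div}(pX)=0$. ∎

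### B.2 Proof of Theorem 1

The case $n=1$ is trivial. Let $n\ge2$, let concept $i$ have order at least $n+2$, and fix $z_{-i}$. For $k\ne i$, let $E_k$ be the space of Laurent polynomials $P$ satisfying
$$(P\cdot r_m)'(z_m)=0\quad(m\ne i),\qquad (P\cdot r_k)''(z_k)=0 .$$
These are $n$ linear conditions. So the functions $(P\cdot r_i)'$ with $P\in E_k$ span at least two dimensions on every interval.

Consider the set of $s$ for which
$$P\mapsto\big((P\cdot r_i)'(s),\ (P\cdot r_i)''(s)\big)$$
maps $E_k$ onto $\mathbb R^2$. This set is open. It is also dense. Otherwise, on some interval, any two of the functions $(P\cdot r_i)'$ would have zero Wronskian. On a subinterval where one of them is nonzero, all would be constant multiples of it, a contradiction.

Take $z_i$ in the intersection of these dense open sets over $k\ne i$. For each $k$, choose $P\in E_k$ with image $(0,1)$, and let $F_k=\sum_mP\cdot r_m$. Then $z$ is a critical point of $F_k$. The Hessian there is a linear map from the tangent space to the cotangent space that does not depend on coordinates. Let $N_k$ be its image.

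The Hessian is diagonal in the coordinates $z$. Thus $N_k$ is spanned by a subset of the $dz_m$ that includes $dz_i$ and excludes $dz_k$. It follows that $\bigcap_{k\ne i}N_k=\mathbb R\,dz_i$.

By Lemma 1, the Hessian is also diagonal in the coordinates $y$. Each $N_k$, and hence their intersection, is spanned by a subset of the $dy_j$. So $dz_i$ is proportional to some $dy_j$ at $z$. Such points are dense, and Lemma 2(a) applies. ∎

### B.3 Proof of Theorem 2 and Corollary 1

**The model.** Let the given concept have change $\tau_1$, log-ratio $r_1$ and order $d\le n-1$, attained on an interval $I$. After shrinking $I$, one of two cases holds.

- (A) $\tau_1$ is the identity on $I$. Let $J$ be this interval.
- (B) $\bar I$ is a compact subset of a component $J$ of $\{s:\tau_1(s)\ne s\}$, and the sets $\tau_1^k(\bar I)$, $k\in\mathbb Z$, are disjoint.

In both cases $\tau_1(J)=J$, so $\mu_1^0(J)=\mu_1^1(J)$. Conditioning both densities on $J$ therefore gives a concept on $J$ with the same change and the same log-ratio. Let concepts $2,\dots,n$ be copies of it. The latent space is $\mathbb R\times J^{n-1}$, and $f$ is arbitrary.

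**A local symmetry.** Choose $\varphi_1,\dots,\varphi_d$ that span the functions $r_1\circ\tau_1^k$ on $I$ modulo constants. Since $d$ is minimal, their derivatives are independent on every subinterval. Smooth functions whose Wronskian vanishes identically are dependent on some subinterval. So the Wronskian of these derivatives is nonzero at some $s_0\in I$. If $d=0$, take any $s_0\in I$.

Add $\varphi_l(s)=(s-s_0)^l$ for $d<l\le n-1$. The Wronskian of $\varphi_1',\dots,\varphi_{n-1}'$ is then nonzero at $s_0$. Since $n-1\ge2$, some linear combination $\varphi$ has $\varphi'(s_0)=0$ and $\varphi''(s_0)=1$. Shrink $I$ around $s_0$ so that $\varphi''>0$ and the Wronskian is nonzero throughout $I$.

On $B=I^n$, put $S_l=\sum_m\varphi_l(z_m)$ and $\Phi=\sum_m\varphi(z_m)$. Sublevel sets of $\Phi$ close to its minimum are compact in $B$. Apply Lemma 3 with $p$ the density of $\mu^0$, and with $\chi=1$ near the minimum value of $\Phi$.

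Near $(s_0,\dots,s_0)$, the function $Xz_1$ is a nonzero multiple of $\det(\varphi_l'(z_m))_{l\le n-1,\ m\ge2}$. This determinant is not identically zero there, because the $\varphi_l'$ are independent on every subinterval. Hence a short-time map $H$ of the flow changes $z_1$ somewhere.

On $B$, each $R\circ\tau^k$ is an affine function of the $S_l$. By (4), so is each $\rho_k$. Thus $H$ preserves the restriction of $\tau^k_\#\mu^0$ to $B$ for every $k\in\mathbb Z$.

**A global symmetry.** Define $h=\tau^kH\tau^{-k}$ on $\tau^k(B)$, and let $h$ be the identity elsewhere. In case (A), these definitions coincide for all $k$. In case (B), the sets $\tau^k(B)$ are disjoint. They are also locally finite, because their second coordinates leave every compact subset of $J$.

In both cases $h$ is a diffeomorphism that commutes with $\tau$. It preserves $\mu^0$ on $\tau^k(B)$ because $H$ preserves $\tau^{-k}_\#\mu^0$ on $B$. By (2), the model $(f\circ h^{-1},g)$ is equivalent to $(f,g)$.

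Choose $z_2\in I$ outside the projection of the support of $H$. Then $h$ is the identity on every line in the $z_1$ direction with this value of $z_2$. If $h_j(z)=\psi(z_1)$ for a diffeomorphism $\psi$, it follows that $j=1$ and $\psi$ is the identity. But $H$ changes $z_1$. So concept 1 is not matched.

Corollary 1 follows from Theorem 1 for infinite order, and from Theorem 2 with $n=\max(3,d+1)$ for finite order $d$. ∎

### B.4 Proof of Proposition 1

Write $\ell=\log p^0$. The change of variables formula gives
$$r\circ\tau=\ell-\ell\circ\tau-\log\tau'. \tag{5}$$

1\. Fix an interval $I$ with rational endpoints and an integer $D$. The set of $\tau$ for which $(r\circ\tau^k)'$, $1\le k\le D$, are independent on $I$ is open. It suffices to show that it is dense, and then intersect over $I$ and $D$.

After a small perturbation, $I$ contains a point that is not fixed. Choose $s_1,\dots,s_D\in I$ near it so that the $D^2$ points $\tau^k(s_m)$, $0\le k<D$, are distinct. Consider the matrix with entries
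$$(r\circ\tau^{k+1})'(s_m)=(r\circ\tau)'(\tau^ks_m)\,(\tau^k)'(s_m).$$
By (5), $(r\circ\tau)'$ equals $-\tau''/\tau'$ plus terms that do not involve $\tau''$. Small compactly supported perturbations can change $\tau''$ independently at the $D^2$ points while keeping $\tau$ and $\tau'$ fixed there. They change the matrix entries independently, so an arbitrarily small one makes the matrix invertible.

For parts 2 and 3, suppose the order is finite. By (5) and analyticity, $P\cdot\ell$ is constant on $\mathbb R$ for some $P\neq0$.

2\. Translate the fixed point of $\tau$ to $0$. Then $P(\lambda^m)\,\ell^{(m)}(0)=0$ for all $m\ge1$. The numbers $\lambda^m$ are distinct, so only finitely many derivatives are nonzero, and $\ell$ is a polynomial.

3\. After standardization, $\ell'(s)$ is $-\tanh(s/2)$ or $-(\nu+1)s/(\nu+s^2)$. Each extends meromorphically, with a nonempty set of poles, all on the imaginary axis. Distinct real translates have disjoint poles and are therefore independent. This contradicts $P\ne0$. ∎

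### B.5 Proof of Theorem 3

Suppose concept $i$ is not matched in some equivalent model. Lemma 2(a) uses only that $h$ is a diffeomorphism. So there is a nonempty open set $\Omega$ on which $dz_i\wedge du\ne0$ for every $u$ in the list consisting of all $z_m$, $m\ne i$, and all $y_j$.

**Elimination.** After shrinking $\Omega$, we construct a linear differential operator $D$ with smooth coefficients that annihilates every smooth function of each listed $u$ and satisfies
$$D\big(F(z_i)\big)=\sum_{l\le q}a_l\,F^{(l)}(z_i),\qquad a_q\text{ nowhere zero}. \tag{6}$$

Start with the identity operator and treat each $u$ in turn. If functions of $u$ are not yet annihilated, write $D(F(u))=\sum_{l\le s}e_lF^{(l)}(u)$ with $e_s\not\equiv0$. Shrink $\Omega$ so that $e_s$ has no zero, and choose a vector field $Y$ with $Yu=0$ and $Yz_i=1$. Replace $D$ by $Y\circ e_s^{-1}\circ D$. This removes the term $l=s$, keeps the form (6), and annihilates everything that was annihilated before. So the process terminates.

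By uniform approximation, $D$ also annihilates continuous functions of each $u$ in the sense of distributions. Shrink $\Omega$ to a bounded box in the coordinates $y$.

**Iteration.** Put $K\phi(z)=\mathbb E[\phi(z')\mid z]$. Both marginals have positive densities, so $K$ acts on $L^\infty(\mathbb R^n)$ and can be iterated. Equivalence gives $K(\psi\circ h)=(\hat K\psi)\circ h$. Independence of the pairs implies that $K$ and $\hat K$ act factor by factor on products of functions of single coordinates.

As before, $R$ is additive in both coordinate systems. Fix $k\ge0$, and let $G=K^k\exp(\sqrt{-1}\,tR)$ for real $t$. In the coordinates $z$, $G$ is a product of continuous factors, and its $i$th factor is $\exp(\sqrt{-1}\,t\,r_i\circ\tau_i^k)$. Iterates of a weakly continuous kernel are weakly continuous, and hence uniformly tight over compact sets of starting points. So every factor tends to $1$ uniformly on $\Omega$ as $t\to0$. For small $t\neq0$ we obtain
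$$\arg G=t\,r_i(\tau_i^kz_i)+\sum_{m\ne i}F_m(z_m)\quad\text{on }\Omega,$$
with continuous $F_m$.

In the coordinates $y$, $G$ is a product almost everywhere. Thus
$$G(y)\,G(y^*)^{n-1}=\prod_jG(y_1^*,\dots,y_j,\dots,y_n^*)$$
for almost all $y,y^*\in\Omega$, and by continuity for all of them. So $\arg G$ is also a sum of continuous functions of single coordinates $y_j$.

Applying $D$ gives $D\big(r_i(\tau_i^kz_i)\big)=0$. Conditioning in the reverse direction gives the same for $k<0$. Restrict (6) to a segment in $\Omega$ in the $z_i$ direction. All the functions $r_i\circ\tau_i^k$ then solve one nonsingular linear differential equation of order $q$ on an interval. This contradicts infinite order. ∎

### B.6 Proof of Theorem 4

Fix an equivalent model. Let $S$ and $\hat S$ index the unmatched coordinates of $z$ and $y$, so that $|S|=|\hat S|$. Suppose $S$ is nonempty. Below, $i\in S$ and $j\in\hat S$.

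**Step 1: Reduction to order one.** By Theorem 1, each $V_i$ is finite-dimensional. The characteristic polynomials of the class change on these spaces are pairwise coprime. The Chinese remainder theorem gives a real polynomial $Q_i$ that acts as the identity on $V_i$ and as zero on the others. By Lemma 1, every element of $V_i$ is therefore a sum of functions of single coordinates $y_j$.

If $\dim V_i\ge2$, some nonconstant element has a critical point, which Lemma 2(b) forbids. Class dependence gives $V_i\neq0$. So $\dim V_i=1$, and Lemma 2(b) also shows that $r_i'$ never vanishes. Hence
$$r_i\circ\tau_i=\lambda_ir_i+\text{const},$$
where the $\lambda_i$ are positive and distinct.

**Step 2: Signs.** If $\lambda_i=1$, put $w_i=r_i$. Otherwise, add a constant to $r_i$ to obtain $w_i$ with $w_i\circ\tau_i=\lambda_iw_i$. In the latter case, (4) gives
$$\rho_k=\frac{1-\lambda_i^{-k}}{1-\lambda_i^{-1}}\,w_i+k\cdot\text{const}. \tag{7}$$
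If $(\lambda_i-1)w_i$ were negative somewhere, then $\rho_k$ would tend to $+\infty$ uniformly on an interval as $\lambda_i^{-k}\to\infty$. This contradicts (4). Thus $(\lambda_i-1)w_i\ge0$. Taking $k=\pm1$ in (7) shows that $e^{w_i}$ and $e^{-\lambda_iw_i}$ are integrable, so $w_i$ has finite variance under $\mu^0$.

For every $i$, write
$$w_i(z_i)=\sum_jm_{ij}(y_j),\qquad m_{ij}=Q_i\cdot\hat r_j+\text{const}.$$
Additive decompositions are unique up to constants. Therefore
$$\hat r_j=\sum_im_{ij}+\text{const},\qquad m_{ij}\circ\sigma_j=\lambda_im_{ij}+b_{ij}. \tag{8}$$

If $\lambda_i\ne1$, then $\sum_jb_{ij}=0$. Adding $b_{ij}/(\lambda_i-1)$ to $m_{ij}$, we may assume $b_{ij}=0$. It follows that
$$(\lambda_i-1)\,m_{ij}\ge0. \tag{9}$$
Otherwise, moving $y_j$ along its $\sigma_j$-orbit, with the other coordinates fixed, would make $(\lambda_i-1)w_i$ negative.

**Step 3: No fixed points.** The square matrix $W=(m_{ij}'(y_j))$ is invertible everywhere, because the $dw_i$ are independent. Suppose $\sigma_j$ fixes $y^*$. For $\lambda_i\ne1$ we get $m_{ij}(y^*)=0$, and then $m_{ij}'(y^*)=0$ by (9). So some row has $\lambda_i=1$ and $m_{ij}'(y^*)\ne0$.

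For that row, (8) gives $b_{ij}=0$ and $m_{ij}\circ\sigma_j=m_{ij}$. Since $m_{ij}$ is injective near $y^*$, the map $\sigma_j$ is the identity near $y^*$. Its fixed set is thus open and closed, so $\sigma_j$ is the identity. But then $\hat r_j=0$ and column $j$ of $W$ vanishes, a contradiction.

After reflecting coordinates if necessary, we may assume $\sigma_j(s)>s$ for all $j$ and $s$.

**Step 4: An irreducible block.** Say that row $i$ *uses* column $j$ if $m_{ij}$ is nonconstant. Since $W$ is invertible, any $k$ rows use at least $k$ columns. Choose a minimal nonempty set $T\subseteq S$ that uses exactly $|T|$ columns, and call that set of columns $\hat T$. Lemma 2(a) excludes $|T|=1$.

By minimality, every nonempty proper subset of $T$ uses more columns than it has rows. In particular, each row of $T$ uses at least two columns. Hall's theorem, applied after deleting one row and one column, shows that each nonconstant entry of the block lies on a perfect matching of nonconstant entries.

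No row outside $T$ uses a column of $\hat T$. To see this, note that the block of $W$ is invertible, so the $dy_j$, $j\in\hat T$, lie in the span of the $dz_i$, $i\in T$. Thus $y_{\hat T}$ is a function of $z_T$, and is independent of $w_i$ for $i\notin T$. On the other hand, the conditional law of $w_i$ given $y_{\hat T}$ is a fixed law translated by $\sum_{j\in\hat T}m_{ij}(y_j)$. Distinct translates of a probability law are distinct, so this sum is constant.

**Step 5: Monotonicity.** The determinant of the block has a constant sign, which we take to be positive by ordering the columns. Differentiating (8) and iterating gives
$$m_{ij}'(\sigma_j^ks)\,(\sigma_j^k)'(s)=\lambda_i^k\,m_{ij}'(s).$$
Evaluate the determinant at $(\sigma_j^{k_j}y_j)_j$. For all $y$ and all integers $k_j$, we get
$$\sum_{\pi}\operatorname{sgn}(\pi)\prod_{j\in\hat T}\lambda_{\pi(j)}^{k_j}\,m'_{\pi(j),j}(y_j)>0,$$
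where $\pi$ ranges over bijections from $\hat T$ to $T$.

Given $\pi$, let $k_j$ be $N$ times the rank of $\lambda_{\pi(j)}$ in increasing order. By the strict rearrangement inequality, the weight of $\pi$ dominates all the others as $N\to\infty$. Hence
$$\operatorname{sgn}(\pi)\prod_jm'_{\pi(j),j}(y_j)\ge0\quad\text{for every }\pi\text{ and }y. \tag{10}$$
The $y_j$ vary independently, so Step 4 implies that every nonconstant entry of the block is monotone. If $\lambda_i\ne1$, it is nondecreasing, because $m_{ij}\circ\sigma_j-m_{ij}$ is nonnegative by (9) and is not identically zero.

**Step 6: Covariances.** Take distinct $i,k\in T$ with $\lambda_i,\lambda_k\ne1$. Independent summands of a variable with finite variance have finite variance. Therefore
$$0=\operatorname{Cov}(w_i,w_k)=\sum_j\operatorname{Cov}\big(m_{ij}(y_j),m_{kj}(y_j)\big).$$
Two nonconstant nondecreasing continuous functions of a variable with full support have positive covariance. So these two rows use disjoint sets of columns.

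Each row of $T$ uses at least two of the $|T|$ columns, and at most one row has $\lambda_i=1$. The only possibility is $|T|=2$, with one row of eigenvalue $1$ and one of eigenvalue $\lambda\ne1$. Call them rows $0$ and $1$. All four entries are nonconstant.

**Step 7: The last case.** Both entries of row $1$ are nondecreasing. The two permutations in (10) have opposite signs, so some entry $m_{0j}$ is nonincreasing. Then $b_{0j}\le0$. Equality would make $m_{0j}$ constant on every interval $[s,\sigma_j(s)]$, and hence on $\mathbb R$. Thus $b_{0j}<0$.

By Step 4 and (8), $\hat r_j=m_{0j}+m_{1j}+\text{const}$. For this estimated concept, (4) gives
$$\hat\rho_k=k\,m_{0j}-\frac{k(k-1)}2\,b_{0j}+\frac{1-\lambda^{-k}}{1-\lambda^{-1}}\,m_{1j}+k\cdot\text{const}.$$
Let $|k|\to\infty$ in the direction where $\lambda^{-k}\to0$. Then $\hat\rho_k\to+\infty$ uniformly on compact sets, contradicting $\int e^{\hat\rho_k}d\hat\mu_j^0=1$. So $S$ is empty. ∎

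### B.7 Proof of Proposition 2

Standardize each concept in class $0$. Then $\tau_i(s)=\lambda_is+b_i$, and the variance ratio is $\lambda_i^2$. If $\lambda_i=\lambda_k$ for some $i\ne k$, a rotation of $(z_i,z_k)$ by $\pi/4$ preserves independence and keeps the change coordinatewise. Neither concept is then identified.

Now let the $\lambda_i$ be distinct, and suppose the set $S$ of unmatched concepts is nonempty. By Lemma 2(c), $|S|\ge2$. Choose $i\in S$ with the largest $\lambda_i$ if that value exceeds $1$, and with the smallest otherwise. Then $\lambda_i\ne1$, and $\lambda_i^2$ is not a root of
$$P(t)=\prod_{k\in S\setminus\{i\}}(t-\lambda_k)(t-\lambda_k^2).$$

Each $r_k$ is a polynomial of degree at most two. On such polynomials modulo constants, composition with $\tau_k$ has characteristic polynomial $(t-\lambda_k)(t-\lambda_k^2)$. So $P\cdot r_k$ is constant for $k\in S\setminus\{i\}$. Meanwhile $P\cdot r_i$ has degree exactly two, and hence has a critical point. Lemmas 1 and 2(b) show that $i$ is matched, a contradiction. ∎

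### B.8 Proof of Proposition 3 and Corollary 2

Let $y_B$ denote the coordinates not matched to $z_A$. Lemma 1 shows that their log-ratios sum to zero. Each is therefore constant, and so is zero by normalization. Hence $\sigma$ fixes $y_B$, and (2) gives
$$y_B(\tau_Az_A,z_B)=y_B(z_A,z_B).$$
If all smooth invariant functions are constant, then $y_B$ depends only on $z_B$. The dependence is diffeomorphic because $h$ is a diffeomorphism. The case $n_B=1$ is Lemma 2(c), and $n_B=0$ is trivial.

Conversely, let $n_B\ge2$, and let $a(z_A)$ be a nonconstant smooth invariant function. Reparametrize $z_B$ to be standard Gaussian, and rotate two of its coordinates by the angle $a(z_A)$. This map preserves $\mu^0$ and commutes with $\tau$, but makes $y_B$ depend on $z_A$. This proves Proposition 3.

For Corollary 2, the same $h$ serves every comparison. Theorem 1 matches each class-dependent concept. A matched pair has equal log-ratios in every comparison, and hence equal rows in $M$ and $\hat M$. As shown above, the remaining coordinates have zero log-ratio in every comparison, so the remaining rows of both matrices vanish. ∎
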